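# The oracle complexity of regularized bilevel variational inequalities with Lipschitz quasimonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization replaces a bilevel variational inequality by the variational inequality for $A+tF$, where $A$ is the lower-level operator, $F$ is the upper-level mapping and $t>0$ is small. We determine the exponent of its worst-case cost as $t\to0$, up to an additive constant 3. The feasible set is a bounded closed convex subset of a real Hilbert space. The multivalued operator $A$ is quasimonotone and Lipschitz continuous on the whole space, with closed convex values. The mapping $F$ is $\beta$-strongly monotone and $L_2$-Lipschitz continuous, with $L_2>\beta$. Put $p=\pi/\arcsin(\beta/L_2)$. A deterministic algorithm that knows these constants reaches gap $\varepsilon$ with $O(t^{-p-3}\log^2(2/(t\varepsilon)))$ evaluations and projections, without weak continuity or a Minty solution. Conversely, in infinite dimension and for $\varepsilon\le t^6$, every randomized algorithm needs $t^{-p+o(1)}$ evaluations of $A$ on some instance, even when $F$ is linear and known. It follows that the sum of a monotone and a quasimonotone Lipschitz mapping can require $\exp(\varepsilon^{-a})$ evaluations, for an absolute constant $a>0$. The hard operators are quasimonotone but not pseudomonotone.

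**Keywords** Bilevel variational inequality · Quasimonotone multivalued operator · Regularization · Oracle complexity

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $A:H\to2^H$, write $VI(C,A)$ for the set of $x\in C$ at which some $u\in A(x)$ satisfies $\langle u,y-x\rangle\ge0$ for all $y\in C$. Given a $\beta$-strongly monotone and $L_2$-Lipschitz mapping $F$, the bilevel variational inequality asks for

$$x^*\in VI(C,A)\quad\text{with}\quad\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in VI(C,A).\tag{1.1}$$

A standard approach merges the two levels with a small weight $t>0$. One then has to find $x\in C$ and $u\in A(x)$ such that

$$\langle u+tF(x),x-y\rangle\le\varepsilon,\quad\forall y\in C.\tag{1.2}$$

We call such an $x$ an $\varepsilon$-solution. This paper is about the cost of finding one.

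If $A$ is monotone and Lipschitz continuous, then $A+tF$ is strongly monotone. The extragradient method [1, 2] solves (1.2) in $O(t^{-1}\log(1/\varepsilon))$ iterations, and the exponent of $t$ does not depend on $F$. Regularization in the monotone setting underlies the methods of Hieu and Moudafi [3], Samadi and Yousefian [4], and Boţ, Chenchene, Csetnek and Hulett [5].

Much recent work weakens the monotonicity of $A$. Wang, Lei, Long and Jiang [6] gave a strongly convergent method for (1.1) with a pseudomonotone Lipschitz multivalued operator, under a weak continuity assumption. Their method treats the two levels in separate steps and does not use $\beta$ or $L_2$. It comes with no rate. Regularization has also been studied qualitatively beyond monotonicity [7, 8], and projection methods have been extended to quasimonotone operators [9].

The usual complexity bounds without monotonicity assume a Minty solution or a relaxation of it, as in Huang and Zhang [10] and Anagnostides, Farina, Sandholm and Zhang [11]. Regularization can destroy this property. On the real line every positive function is pseudomonotone, so $A+tF$ can change sign many times where $F<0$. For arbitrary Lipschitz mappings, the cost is exponential in the dimension [12]. We know of no published result that places (1.2) between these cases.

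This raises two questions. Does generalized monotonicity of $A$ give a dimension-free bound for (1.2)? And what role do $\beta$ and $L_2$, which the method of [6] does without, play in that bound?

We answer both for bounded $C$, Lipschitz quasimonotone $A$ with closed convex values, and $L_2>\beta$. In infinite dimension, and at accuracy $\varepsilon=t^k$ with fixed $k\ge6$, the worst-case cost lies between

$$t^{-p+o(1)}\quad\text{and}\quad t^{-p-3-o(1)},\qquad p=\frac{\pi}{\arcsin(\beta/L_2)}.$$

Since $p\sim\pi L_2/\beta$ for large $L_2/\beta$, the condition number of the upper level appears in the exponent. In particular, no polynomial dimension-free bound holds for the sum of a monotone and a quasimonotone Lipschitz mapping.

The upper bound uses pseudo-arclength continuation [13]. Its steps are counted by a fractional difference inequality, related in spirit to Kaplan's use of the Hilbert transform [14] and to Feischl's quasi-orthogonality estimate for nested Galerkin spaces [15]. The lower bound hides a solution at the end of a long tube, an idea of Hirsch, Papadimitriou and Vavasis [12]. Our tube follows a screw line in the sense of von Neumann and Schoenberg [16]. The main task is to make the field in this tube quasimonotone with a small enough Lipschitz constant.

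Section 2 collects the tools. Section 3 gives the algorithm, proves the upper bound and states the lower bound. Section 4 constructs the hard examples, and Section 5 concludes.

## 2 Preliminaries

We write $P_D$ for the projection onto a closed convex set $D$, and $B(x,r)$ for a closed ball. For a single-valued mapping $G$, put $\operatorname{gap}(G,x)=\sup_{y\in C}\langle G(x),x-y\rangle$.

**Definition 2.1** An operator $A:H\to2^H$ with nonempty values is

(i) *quasimonotone* if $\langle u,y-x\rangle>0$ implies $\langle v,y-x\rangle\ge0$, whenever $u\in A(x)$ and $v\in A(y)$;

(ii) *pseudomonotone* if the same conclusion follows from $\langle u,y-x\rangle\ge0$;

(iii) *$L$-Lipschitz* if the Hausdorff distance between $A(x)$ and $A(y)$ is at most $L\|x-y\|$.

A point $x^*\in C$ is a *Minty solution* for $A$ if $\langle v,y-x^*\rangle\ge0$ for all $y\in C$ and $v\in A(y)$.

**Lemma 2.1** (cf. [1, 2]) *Let $y^*\in VI(C,G)$, and let $G$ be $b$-strongly monotone and $M$-Lipschitz on $C\cap B(y^*,2R)$. From $z_0\in C\cap B(y^*,R)$, iterate*

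$$\bar z_j=P_C\big(z_j-G(z_j)/(2M)\big),\qquad z_{j+1}=P_C\big(z_j-G(\bar z_j)/(2M)\big).$$

*Then $\|z_j-y^*\|^2\le(1-b/(4M))^j\|z_0-y^*\|^2$.*

*Proof* If $z_j\in B(y^*,R)$, then $\|\bar z_j-y^*\|\le\frac32\|z_j-y^*\|$, because $P_C$ is nonexpansive. So the standard extragradient inequality applies:

$$\|z_{j+1}-y^*\|^2\le\|z_j-y^*\|^2-\tfrac34\|z_j-\bar z_j\|^2-\tfrac bM\|\bar z_j-y^*\|^2.$$

The claim follows by induction. □

The first assertion of the next lemma is the single-directional property of Aussel, García and Hadjisavvas [17].

**Lemma 2.2** *Let $A$ be quasimonotone and $L$-Lipschitz on $H$, with nonempty closed convex values. Then each $A(x)$ lies on a ray from the origin, and $x\mapsto P_{A(x)}(0)$ is $2L$-Lipschitz.*

*Proof* Let $u,u'\in A(x)$ with $u\ne0$, and let $\langle u,e\rangle>0$. Choose $v_s\in A(x+se)$ with $v_s\to u'$ as $s\downarrow0$. Quasimonotonicity gives $\langle v_s,e\rangle\ge0$, so $\langle u',e\rangle\ge0$. As $e$ was arbitrary, $u'$ is a nonnegative multiple of $u$.

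Now let $a$ and $a'$ be the least-norm elements of $A(x)$ and $A(y)$, with $\|a\|\le\|a'\|$. Take $v\in A(y)$ with $\|v-a\|\le L\|x-y\|$. Then $\|v-a'\|=\|v\|-\|a'\|\le L\|x-y\|$. □

The following is a Lipschitz version of a familiar condition on Jacobians [18].

**Lemma 2.3** *Let $G:H\to H$ be quasimonotone and $L$-Lipschitz. Suppose $G(x)\ne0$, and put $n=G(x)/\|G(x)\|$. For every $y\in H$:*

*(i) $\langle n,y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$;*

*(ii) $\langle G(y)-G(x),y-x\rangle\ge-2L\,|\langle n,y-x\rangle|\,\|y-x\|$.*

*Proof* For (i), apply quasimonotonicity to $x$ and $y+sn$, and let $s\downarrow0$. For (ii), put $v=\langle n,y-x\rangle$ and $\hat y=y-vn$. The left side equals

$$\langle G(\hat y)-G(x),\hat y-x\rangle+v\langle G(\hat y)-G(x),n\rangle+\langle G(y)-G(\hat y),y-x\rangle.$$

The first term is nonnegative by (i). Each of the others is at least $-L|v|\,\|y-x\|$. □

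## 3 Main results

We use the following normalization. Dividing an $L_1$-Lipschitz operator $A$ by $L_1$ and $F$ by $\beta$ replaces $t$ by $t\beta/L_1$ and gives $\kappa=L_2/\beta$.

**Assumption 3.1**

(i) $C\subset B(0,1)$ is nonempty, closed and convex.

(ii) $A:H\to2^H$ is quasimonotone and $1$-Lipschitz, has nonempty closed convex values, and satisfies $\operatorname{dist}(0,A(x))\le1$ on $C$.

(iii) $F:H\to H$ is $1$-strongly monotone and $\kappa$-Lipschitz with $\kappa>1$, and $\|F\|\le\kappa$ on $C$.

(iv) $0<t\le1/\kappa$ and $0<\varepsilon\le1$.

Throughout, $p=\pi/\arcsin(1/\kappa)$, so that $2\kappa\le p\le\pi\kappa$. An *oracle call* is an evaluation of $F$, a projection onto $C$, or an evaluation of $A$. The last means a projection onto one value $A(x)$, an operation also used in [6].

Put

$$L=\frac2t,\quad A_1(x)=\frac{P_{A(x)}(0)}t,\quad\tau_0=\frac{10^{-4}}L,\quad\delta'=\frac{10^{-6}\varepsilon}{L^2},\quad\delta=\frac{\varepsilon\delta'}{400L^2}.$$

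By Lemma 2.2, $A_1$ is quasimonotone and $L$-Lipschitz. It suffices to find $x\in C$ with $\operatorname{gap}(A_1+F,x)\le\varepsilon$. The algorithm follows the set

$$\Gamma=\{(y,\ell):\ \ell>0,\ y\in VI(C,F+\ell A_1)\}$$

until $\ell$ reaches 1. For a *centre* $(x,\lambda)\in C\times(0,1]$ with $A_1(x)\ne0$, define $m=\lambda\|A_1(x)\|$, $n=A_1(x)/\|A_1(x)\|$ and

$$\mu_\tau(y)=\lambda\Big(1+\tau+\frac{50L^2}{m}\langle n,y-x\rangle\Big),\qquad G_\tau(y)=F(y)+\mu_\tau(y)A_1(y).\tag{3.1}$$

**Algorithm 3.1**

**Step 1.** Set $k=0$ and $\lambda_0=1/(2L)$. The mapping $F+\lambda_0A_1$ is $\frac12$-strongly monotone. Use Lemma 2.1 to find $x_0\in C$ within $\delta$ of its solution $y_0$.

**Step 2.** If $\|A_1(x_k)\|\le\varepsilon/8$, return $x_k$. Otherwise form (3.1) with centre $(x_k,\lambda_k)$. Let $Z(\tau)$ denote the result of $\lceil864L^2\log(2/\delta)\rceil$ iterations of Lemma 2.1 for $G_\tau$, started at $x_k$, with $M=54L^2$.

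**Step 3.** Compute $x_{k+1}=Z(\tau_0)$ and $\lambda_{k+1}=\mu_{\tau_0}(x_{k+1})$. If $\lambda_{k+1}<1$, increase $k$ by one and go to Step 2.

**Step 4.** Keep the current centre and set $[\tau^-,\tau^+]=[0,\tau_0]$. While $\tau^+-\tau^->\delta'$, take the midpoint $\tau$. Set $\tau^-=\tau$ if $\mu_\tau(Z(\tau))<1$, and $\tau^+=\tau$ otherwise. Finally return $Z(\tau^+)$.

**Remark 3.1** The multiplier $\ell$ can rise and fall along $\Gamma$, so it cannot serve as the continuation parameter. The linear term in (3.1) deals with this. It also makes every subproblem strongly monotone near its centre.

**Lemma 3.1** *Fix a centre $(x,\lambda)$. Put $r=m/(1000L^2)$ and $X=C\cap B(x,r)$. Then $A_1$ has no zero in $X$. For $|\tau|\le\frac12$, the mapping $G_\tau$ is $\frac12$-strongly monotone and $54L^2$-Lipschitz on $X$.*

*Let $Y(\tau)$ be the point of $VI(X,G_\tau)$, and let $\hat\ell(\tau)=\mu_\tau(Y(\tau))>0$. For $\tau<\tau'$,*

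$$\|Y(\tau')-Y(\tau)\|\le\frac{m(\tau'-\tau)}{2L},\qquad|\hat\ell(\tau')-\hat\ell(\tau)|\le4\lambda(\tau'-\tau).\tag{3.2}$$

*Moreover, $\langle A_1(Y(\tau)),Y(\tau)-Y(\tau')\rangle>0$ unless $Y(\tau)=Y(\tau')$.*

*Proof* Put $\theta=1/(1000L)$. On $X$ we have $\|\lambda A_1(y)-mn\|\le\theta m$ and $|\mu_\tau(y)/\lambda-1-\tau|\le1/20$. So $A_1(y)\ne0$, its direction is within $2\theta$ of $n$, and $G_\tau$ has Lipschitz constant at most $\kappa+2L+51L^2\le54L^2$.

For $y,y'\in X$, put $\Delta=y'-y$, $d=\|\Delta\|$ and $v=|\langle n,\Delta\rangle|$. Lemma 2.3(ii) gives

$$\begin{aligned}\langle G_\tau(y')-G_\tau(y),\Delta\rangle&\ge d^2+\mu_\tau(y')\langle A_1(y')-A_1(y),\Delta\rangle+\tfrac{50L^2}m\langle n,\Delta\rangle\langle\lambda A_1(y),\Delta\rangle\\&\ge d^2-4L(v+2\theta d)d+50L^2(v^2-\theta vd)\\&\ge\tfrac12d^2+25L^2v^2=:S^2.\end{aligned}$$

Now take $y=Y(\tau)$ and $y'=Y(\tau')$. Their variational inequalities give $\langle G_{\tau'}(y')-G_\tau(y),\Delta\rangle\le0$. Hence

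$$S^2\le-(\tau'-\tau)\langle\lambda A_1(y),\Delta\rangle\le(\tau'-\tau)m(v+\theta d)\le(\tau'-\tau)\frac{mS}{4L}.$$

The first inequality proves the last assertion. The resulting bounds $d\le m(\tau'-\tau)/(2L)$ and $v\le m(\tau'-\tau)/(20L^2)$ give (3.2). □

We attach the index $j$ to the objects belonging to the centre $(x_j,\lambda_j)$.

**Lemma 3.2** *Suppose that Step 3 has been executed $k$ times. There is a continuous path $(y(s),\ell(s))\in\Gamma$, $0\le s\le k$, with the following properties, where $y_j=y(j)$ and $\ell_j=\ell(j)$.*

*(i) For $j\le k$: $\|x_j-y_j\|\le\delta$, $|\lambda_j-\ell_j|\le\delta'$ and $\ell_j\ge\ell_0=\lambda_0$.*

*(ii) For $j<k$: on $[j,j+1]$ the path is $(Y_j(\tau),\hat\ell_j(\tau))$, with $\tau$ increasing from some $\bar\tau_j$ to $\tau_0$. Here $|\bar\tau_j|\le2\delta'/\lambda_j\le\tau_0/2$. For $\tau\in[0,\tau_0]$, the point $Z_j(\tau)$ is within $\delta$ of $Y_j(\tau)$, and $\mu_\tau(Z_j(\tau))$ is within $\delta'$ of $\hat\ell_j(\tau)$.*

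*(iii) $\langle F(y(s)),y(s')-y(s)\rangle\ge0$ whenever $s\le s'$.*

*Proof* The case $k=0$ is clear. Assume the assertions for $k$, and suppose that Step 3 is executed again. Then $1/(4L)\le\lambda_k<1$ and $m_k\ge\varepsilon/(32L)$. Consequently

$$\delta'\le\frac{\tau_0\lambda_k}{25},\qquad\delta\le10^{-4}r_k,\qquad\frac{50L^2\delta}{m_k}\le\frac{\delta'}{\lambda_k}.\tag{3.3}$$

Define $\bar\tau_k$ by $\mu_{\bar\tau_k}(y_k)=\ell_k$. Then $|\bar\tau_k|\le2\delta'/\lambda_k$ and $y_k=Y_k(\bar\tau_k)$.

If $|\tau-\bar\tau_k|\le\frac32\tau_0$, then (3.2) gives $\|Y_k(\tau)-x_k\|\le r_k/10$. The ball constraint is therefore inactive, and $(Y_k(\tau),\hat\ell_k(\tau))\in\Gamma$. Lemma 2.1 with $R=r_k/10$, together with (3.3), proves (ii) and the first two assertions of (i).

*An order on the path.* Take two points $(y,\ell)$ and $(y',\ell')$ of the path with $y\ne y'$. Put $a=\langle A_1(y),y-y'\rangle$ and $b=\langle A_1(y'),y-y'\rangle$. Adding their variational inequalities gives

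$$\ell'b-\ell a\ge\|y-y'\|^2>0.$$

So $a\ge0$ implies $b>0$, while $a\le0$ implies $b\le0$ by Lemma 2.3(i). Hence $a\ne0$. Write $y\prec y'$ when $a>0$. In that case $b>0$, so $y'\prec y$ is false. By Lemma 3.1, distinct points of one piece of the path occur in the order $\prec$.

Let $s<s'$, and suppose that $y(\cdot)$ is not constant on $[s,s']$. Let $I$ be a component of $\{u\in[s,s']:y(u)\ne y(s)\}$. Near the left end of $I$ we have $y(s)\prec y(u)$. Since $a$ never vanishes, this holds throughout $I$.

If the path returned to $y(s)$ at the right end of $I$, we would have $y(u)\prec y(s)$ near that end, which is impossible. Thus $s'\in I$ and $y(s)\prec y(s')$. Assertion (iii) follows from $\langle F(y),y'-y\rangle\ge\ell a$.

*The bound on the multiplier.* Let $j=k+1$. If $y(\cdot)$ is constant on $[0,j]$, then $\ell(\cdot)$ is increasing by (3.1). Otherwise $y_0\prec y_j$, so $\langle A_1(y_j),y_j-y_0\rangle<0$. Then

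$$\tfrac12\|y_j-y_0\|^2\le\langle(F+\lambda_0A_1)(y_j),y_j-y_0\rangle\le(\lambda_0-\ell_j)\langle A_1(y_j),y_j-y_0\rangle$$

shows that $\ell_j>\lambda_0$. □

The exponent $p$ enters through the next lemma.

**Lemma 3.3** *Let $q\in VI(C,F)$ and $\alpha=2/p$. Suppose that $z_1,\dots,z_N\in C$ satisfy $\langle F(z_i),z_i-q\rangle\le R^2$ for all $i$, and $a_{ij}:=\langle F(z_i),z_j-z_i\rangle\ge0$ for $i<j$. Then*

$$\alpha\sum_{i<N}a_{i,i+1}\le eR^2N^{1-\alpha}.$$

*Proof* Write $(1-\zeta)^\alpha=1-\sum_{k\ge1}w_k\zeta^k$. Then $w_k>0$, $w_1=\alpha$ and $\sum w_k=1$. The tails $T_j=\sum_{k>j}w_k$ are the coefficients of $(1-\zeta)^{\alpha-1}$, so

$$\sum_{j=0}^{N-1}T_j=\prod_{k=1}^{N-1}\Big(1+\frac{1-\alpha}k\Big)\le eN^{1-\alpha}.$$

Put $u_i=z_i-q$ and $v_i=F(z_i)-F(q)$ for $1\le i\le N$, and $u_i=v_i=0$ for all other integers $i$. For finitely supported sequences define

$$[f,g]=\tfrac12\sum_{i\in\mathbb Z}\sum_{k\ge1}w_k\langle f_i-f_{i+k},g_i-g_{i+k}\rangle.$$

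The assumptions on $F$ give $[u,v]\ge[u,u]$ and $[v,v]\le\kappa^2[u,u]$. Hence $[v-u,v-u]\le(\kappa^2-1)[u,u]$.

Take Fourier series in the complexification of $H$, with normalized measure on the circle. Let $S(\omega)=(1-e^{\mathrm i\omega})^\alpha$. Parseval's identity gives $[f,g]=\int\operatorname{Re}S\,\operatorname{Re}(\hat f,\hat g)$ and

$$\Sigma:=\sum_{i\in\mathbb Z}\sum_{k\ge1}w_k\langle v_i,u_i-u_{i+k}\rangle=[u,v]-\int\operatorname{Im}S\,\operatorname{Im}(\hat u,\hat v-\hat u).$$

We have $|\arg S|\le\pi\alpha/2=\arcsin(1/\kappa)$, so $|\operatorname{Im}S|\le(\kappa^2-1)^{-1/2}\operatorname{Re}S$. By the Cauchy–Schwarz inequality, the last integral is at most $[u,u]$. Therefore $\Sigma\ge0$.

Put $b_i=\langle F(q),u_i\rangle\ge0$. For $1\le i<j\le N$ we have $\langle v_i,u_i-u_j\rangle=-a_{ij}+b_j-b_i$. Thus $\Sigma\ge0$ reads

$$\sum_{1\le i<j\le N}w_{j-i}a_{ij}\le\sum_{i=1}^N\big[(T_{N-i}-T_{i-1})b_i+T_{N-i}\langle v_i,u_i\rangle\big]\le R^2\sum_{j=0}^{N-1}T_j.$$

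Keeping only the terms with $j=i+1$ on the left gives the result. □

**Theorem 3.1** *Under Assumption 3.1, Algorithm 3.1 returns an $\varepsilon$-solution of (1.2) after at most*

$$\Big(\frac{c_0\kappa}t\Big)^{p}\,t^{-3}\log^2\frac2{t\varepsilon}$$

*oracle calls, where $c_0$ is an absolute constant.*

*Proof* *Correctness.* If $(y,\ell)\in\Gamma$, $x\in C$ and $\|x-y\|\le\delta$, then

$$\operatorname{gap}(A_1+F,x)\le2|1-\ell|\,\|A_1(y)\|+6L\delta.$$

At a return from Step 2, this is at most $\varepsilon/4+8L\delta\le\varepsilon$.

In Step 4, Lemma 3.2 and (3.2) show that $\hat\ell(\tau^-)\le1+9\delta'$ and $\hat\ell(\tau^+)\ge1-\delta'$ hold initially and are preserved. At the end $|\hat\ell(\tau^+)-1|\le13\delta'$, and the gap is again at most $\varepsilon$.

*Single steps.* Suppose that Step 3 has been executed $N$ times, with $N\ge10^6L\log(4L)$. By (3.2) and (3.3),

$$\|y_{k+1}-y_k\|\le\frac{\tau_0m_k}L,\qquad|\ell_{k+1}-\ell_k|\le6\tau_0\lambda_k,\qquad\Big|\frac{m_{k+1}}{m_k}-1\Big|\le9\tau_0.\tag{3.4}$$

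Put $v_k=\langle n_k,y_k-y_{k+1}\rangle$. By (3.1),

$$(\ell_{k+1}-\ell_k)/\lambda_k=\tau_0-\bar\tau_k-50L^2v_k/m_k.$$

Call step $k$ *productive* if $50L^2v_k/m_k\ge\tau_0/4$. Every other step increases $\log\ell_k$ by at least $\tau_0/6$, and no step decreases it by more than $7\tau_0$. Since $1/(2L)\le\ell_k\le2$, the number $N'$ of productive steps satisfies $N\le43N'+6\tau_0^{-1}\log(4L)$. So $N'\ge N/46$.

In a productive step, (3.3) and (3.4) give

$$\langle F(y_k),y_{k+1}-y_k\rangle\ge\ell_k\langle A_1(y_k),y_k-y_{k+1}\rangle\ge\tfrac12(m_kv_k-\delta\tau_0m_k)\ge\frac{\tau_0m_k^2}{500L^2}.\tag{3.5}$$

In all other steps the left side is nonnegative, by Lemma 3.2(iii).

*Blocks.* Divide the steps into consecutive blocks of length $b=\lceil L/(10\kappa)\rceil\le L$, discarding an incomplete last block. Call a block *good* if it has at least $b/100$ productive steps. There are at least $N/(100b)$ good blocks.

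Within a block starting at $i$, all $m_k$ are within one percent of $m_i$. Sum (3.5) over a good block, and replace each $F(y_k)$ by $F(y_i)$. By (3.4),

$$\langle F(y_i),y_{i+b}-y_i\rangle\ge\frac b{100}\cdot\frac{\tau_0(0.99m_i)^2}{500L^2}-\kappa\frac{b(b-1)}2\Big(\frac{1.01\tau_0m_i}L\Big)^2\ge\frac{10^{-10}m_i^2}{\kappa L^2}.\tag{3.6}$$

Consider the good blocks with $m_i\in[m,2m]$, and suppose that there are $M\ge1$ of them. Their endpoints $(y,\ell)$ satisfy $\ell\|A_1(y)\|\le3m$. With $q\in VI(C,F)$ it follows that

$$\|y-q\|^2\le\langle F(y),y-q\rangle\le3m\|y-q\|,$$

so $\langle F(y),y-q\rangle\le9m^2$. List these $2M$ endpoints in their order along the path. Lemmas 3.2(iii) and 3.3 and inequality (3.6) give

$$\alpha M\,\frac{10^{-10}m^2}{\kappa L^2}\le9e\,m^2(2M)^{1-\alpha}.$$

Since $1/\alpha\le\pi\kappa/2$, we obtain $M\le(c_1\kappa L)^p$ with $c_1$ absolute.

All $m_i$ lie in $[\varepsilon/(32L),L]$, which is covered by $O(\log(L/\varepsilon))$ intervals $[m,2m]$. Therefore $N=O\big(L(c_1\kappa L)^p\log(L/\varepsilon)\big)$. Step 4 computes $O(\log(L/\varepsilon))$ further points $Z(\tau)$. Each point $Z(\tau)$, and also Step 1, costs $O(L^2\log(L/\varepsilon))$ calls. Substituting $L=2/t$ finishes the proof. □

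The second main theorem shows that no algorithm can avoid the exponent $p$. It is proved in Section 4.

**Theorem 3.2** *Let $H$ be infinite-dimensional, $\kappa>1$ and $2<p'<p$. There is $c=c(\kappa,p')>0$ such that the following holds whenever $0<t\le c$ and $0<\varepsilon\le t^6$. There are a set $C$, a linear mapping $F$ and a finite family of single-valued operators $A$, all satisfying Assumption 3.1, such that:*

*(i) each $A$ in the family has a Minty solution in $C$;*

*(ii) every randomized algorithm that knows $C$ and $F$, and evaluates $A$ at most $(c/t)^{p'}$ times, has probability less than $2/3$ of returning a point within distance $c$ of an $\varepsilon$-solution, for some $A$ in the family.*

*If $\kappa\ge3$ and $p'=p/2$, one can take $c=\kappa^{-k_1}$ with an absolute constant $k_1\ge1$.*

Let $\mathcal N(\kappa,t,\varepsilon)$ be the least number of oracle calls with which some algorithm finds an $\varepsilon$-solution, with probability at least $2/3$, for all data satisfying Assumption 3.1. The two theorems give the following.

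**Corollary 3.1** *If $H$ is infinite-dimensional, $\kappa>1$ and $k\ge6$, then*

$$p\le\liminf_{t\to0}\frac{\log\mathcal N(\kappa,t,t^k)}{\log(1/t)}\le\limsup_{t\to0}\frac{\log\mathcal N(\kappa,t,t^k)}{\log(1/t)}\le p+3.$$

**Corollary 3.2** *Let $H$ be infinite-dimensional. Consider the variational inequalities for $A+G$ on $C$, where Assumption 3.1(i)–(ii) holds and $G$ is monotone, $1$-Lipschitz and bounded by $1$ on $C$. There are absolute constants $a,a'>0$ such that, for small $\varepsilon$, the worst-case number of oracle calls needed to reach gap $\varepsilon$ lies between*

$$\exp(\varepsilon^{-a})\quad\text{and}\quad\exp\big(a'\varepsilon^{-1}\log(1/\varepsilon)\big).$$

*This holds for deterministic and for randomized algorithms.*

*Proof* For the lower bound, put $t=\varepsilon^{1/6}$ and define $\kappa$ by $\kappa^{-k_1}=2t$. Apply Theorem 3.2 with $p'=p/2$, and take $G=tF$. At least $2^{p/2}\ge2^\kappa$ evaluations are needed.

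For the upper bound, put $t=\varepsilon/8$, $F=I+G/(2t)$ and $\kappa=1+1/(2t)$. Apply Theorem 3.1 to $A/2+tF=(A+G)/2+tI$ with accuracy $\varepsilon/4$. □

**Remark 3.2** These results compare with earlier work as follows.

- Theorem 3.1 allows the pseudomonotone Lipschitz multivalued operators of [6], on bounded feasible sets, and does not need the weak continuity assumed there. It concerns (1.2), whereas [6] concerns (1.1), and it uses the constants of the problem.
- The bounds of [10, 11] assume a Minty-type condition on the operator being solved. Theorem 3.1 assumes none. Theorem 3.2(i) shows that imposing the Minty condition on $A$ alone does not remove the exponent $p$.
- The lower bound of [12] is for general Lipschitz mappings. In Theorem 3.2 the mapping is a known linear strongly monotone mapping plus a single quasimonotone term.

## 4 Hard examples

This section proves Theorem 3.2. Put $\alpha=2/p'\in(2/p,1)$ and $\theta=\arccos(1/\kappa)=(1-2/p)\pi/2$. We regard complex Hilbert spaces as real ones, using the real part of the inner product, and set

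$$F(x)=\kappa e^{\mathrm i\theta}x.$$

Then $\langle Fx,x\rangle=\|x\|^2$ and $\|Fx\|=\kappa\|x\|$. We first work in a large ball and rescale at the end.

For real numbers $s\le s'$ and $z,z'$, we use the notation

$$\sigma=s'-s,\quad\bar\sigma=\max\{1,\sigma\},\quad d=\min\{\sigma,\sigma^{\alpha/2}\},\quad Z=\max\{|z|,|z'|\},\quad D=\frac{|z'-z|}{\sqrt{1+Z}}.$$

The symbol $\Delta$ denotes a primed quantity minus the unprimed one. Note that $\bar\sigma^{\alpha/2}d=\min\{\sigma,\sigma^\alpha\}=\max\{d,d^2\}$. By integration,

$$\|\partial_zf\|\le\sqrt{2/(1+|z|)}\ \text{ for a Lipschitz function } f\quad\Longrightarrow\quad\|f(z')-f(z)\|\le6D.\tag{4.1}$$

**Lemma 4.1** *There is $Q=Q(\kappa,\alpha)\ge\max\{2,\kappa\}$ with the following property. For every $N\ge1$ there are a separable complex Hilbert space $H_1$, a smooth curve $\gamma:\mathbb R\to H_1$ of constant norm $\Lambda$, and a map $E:\mathbb R^2\to H_1$ such that, for $0\le\sigma\le N$:*

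*(i) $\Lambda/N^{\alpha/2}$ and $\|\dot\gamma\|$ lie in $[Q^{-1},Q]$, $\|\ddot\gamma\|\le Q$, and $Q^{-1}d\le\|\Delta\gamma\|\le Qd$;*

*(ii) $\psi(\sigma):=\langle F\gamma(s),\Delta\gamma\rangle$ satisfies $Q^{-1}\bar\sigma^{\alpha/2}d\le\psi(\sigma)\le Q\bar\sigma^{\alpha/2}d$;*

*(iii) $E(s,0)=0$, $\langle E(s,z),\dot\gamma(s)\rangle=0$, and $\|E(s',z')-E(s,z)\|\le\|\Delta\gamma\|+6D$;*

*(iv) $-\langle E(s,z),\Delta\gamma\rangle=\langle E(s',z),\Delta\gamma\rangle\ge Q^{-1}\min\{1,|z|\bar\sigma^{-\alpha}\}\,d^2$.*

*If $\kappa\ge3$ and $\alpha=4/p$, then $Q$ can be taken to be an absolute multiple of $\kappa$.*

*Proof* Put $\omega=\alpha-2/p$ and $\xi_0=(\omega/8)^{1/(1-\alpha)}/N$. On $(0,\infty)$ consider the measure

$$d\nu=\frac{\alpha}{\Gamma(1-\alpha)}\xi^{-1-\alpha}e^{-\xi}\,d\xi,\qquad\text{for which}\quad\int_0^\infty(1-e^{\mathrm i\sigma\xi})\,d\nu=(1-\mathrm i\sigma)^\alpha-1.$$

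Here $\Gamma(\cdot)$ is the gamma function. Let $H_1=L^2([\xi_0,\infty),\nu;\mathbb C)$, and define

$$\gamma(s)(\xi)=e^{\mathrm is\xi},\qquad E(s,z)(\xi)=\min\{1,|z|\xi^\alpha\}\,e^{\mathrm is\xi}.$$

We have $\|\Delta\gamma\|^2=2\int_{\xi_0}^\infty(1-\cos\sigma\xi)\,d\nu$. Both inner products in (iv) equal $\int_{\xi_0}^\infty\min\{1,|z|\xi^\alpha\}(1-\cos\sigma\xi)\,d\nu$.

Consider the interval $[1/(2\bar\sigma),1/\bar\sigma]\subset[\xi_0,1]$. Its measure is at least $\alpha\bar\sigma^\alpha/(2e\,\Gamma(1-\alpha))$, and on it $1-\cos\sigma\xi\ge\sigma^2/(16\bar\sigma^2)$. This proves (iv) and the lower bound for $\|\Delta\gamma\|$. The lower bounds for $\|\dot\gamma\|$ and $\Lambda$ follow by letting $\sigma\to0$ and by taking $\sigma=N$.

The upper bounds in (i) and (ii) follow from $|1-e^{\mathrm i\sigma\xi}|\le\min\{2,\sigma\xi\}$, from $\int\xi^j\,d\nu\le6$ for $j=1,2,4$, and from $\Lambda^2\le\xi_0^{-\alpha}$.

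For (iii), the orthogonality is immediate, and $\|E(s',z)-E(s,z)\|\le\|\Delta\gamma\|$. Moreover

$$\|\partial_zE\|^2\le\int_{|z|\xi^\alpha<1}\xi^{2\alpha}\,d\nu\le\min\{1,1/|z|\},$$

so (4.1) applies.

It remains to bound $\psi(\sigma)=\kappa\int_{\xi_0}^\infty\operatorname{Re}[e^{-\mathrm i\theta}(e^{\mathrm i\sigma\xi}-1)]\,d\nu$ from below. Let $\psi_0$ be the same expression with the integral over $(0,\infty)$. Then

$$\psi_0'(\sigma)=\kappa\alpha(1+\sigma^2)^{(\alpha-1)/2}\sin\big(\theta-(1-\alpha)\arctan\sigma\big).$$

The angle lies in $[\omega\pi/2,\pi/2]$, so $\psi_0(\sigma)\ge\kappa\alpha\omega\sigma\bar\sigma^{\alpha-1}/\sqrt2$. On the other hand,

$$\psi_0(\sigma)-\psi(\sigma)\le\kappa\sigma\int_0^{\xi_0}\xi\,d\nu\le2\kappa\alpha\sigma\xi_0^{1-\alpha}\le\tfrac14\kappa\alpha\omega\sigma\bar\sigma^{\alpha-1}.$$

This proves (ii). If $\kappa\ge3$ and $\alpha=4/p$, then $\alpha\le\frac12$ and $\omega\ge2/(\pi\kappa)$, so all the constants above are $O(\kappa)$. □

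From now on, $a\lesssim b$ and $a=O(b)$ mean that $|a|\le Q^kb$ for an absolute exponent $k$. Let $K=Q^{k_0}$, where the absolute integer $k_0$ is large compared with the finitely many such exponents used below. None of them depends on $k_0$.

**Example 4.1** Let $N=8n$, with the integer $n$ so large that $\Lambda\ge K^{100}$, and let $J\in\{n,2n\}$. Identify $H$ with $H_1\oplus H_2$, where $H_2$ is an infinite-dimensional complex Hilbert space.

Choose orthonormal vectors $e_1,\dots,e_{2n+1}\in H_2$, and put $e_j=0$ for all other integers $j$. Let $e(s)$ be their piecewise linear interpolation. Only $J$ and the vectors $e_j$ will be hidden from the algorithm.

Put $\rho=K^{-13}$ and consider the tube

$$U=\{x=\gamma(s)+h:\ |s|<4n,\ \langle h,\dot\gamma(s)\rangle=0,\ \|h\|<\rho\}.$$

For two such representations, we have

$$|\langle\Delta h,\Delta\gamma\rangle|\le2Q\rho d^2.\tag{4.2}$$

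This follows from Taylor's formula if $\sigma\le1$, and from Lemma 4.1(i) if $\sigma\ge1$. Hence $\langle\Delta x,\Delta\gamma\rangle\ge\frac12\|\Delta\gamma\|^2$, and so $d\lesssim\|\Delta x\|$. Thus $s$ and $h$ are well-defined functions of $x$, with local Lipschitz constants $O(1)$. The set $U$ is open by the implicit function theorem.

Let $\chi$ be the projection of $\mathbb R$ onto $[-K^{-2},K^{-2}]$. On $U$ define

$$z=\langle F\gamma(s),h\rangle,\qquad w=h-\tfrac\rho2e(s),$$

$$T(x)=-K\chi(z)\dot\gamma(s)+K^4E(s,z)+K^{12}w,\qquad V(x)=-Fx+T(x).$$

Let $g(x)=2g_1(\|w\|)g_2(s)$, where:

- $g_1=1$ on $[0,\rho/16]$ and $g_1=0$ on $[\rho/8,\infty)$;
- $g_2=1$ on $[-1,J]$ and $g_2=0$ outside $(-2,J+1)$;
- both are affine on the remaining intervals.

Finally, put $q=\gamma(0)$ and

$$A_0=gV\ \text{ on }U,\qquad A_0=0\ \text{ off }U,\qquad C_0=\{x\in B(0,2\Lambda):\langle Fq,x-q\rangle\ge0\}.$$

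**Lemma 4.2** *The mapping $A_0$ is quasimonotone and $K^{14}\Lambda$-Lipschitz on $H$. It satisfies $\|A_0\|\lesssim\Lambda$ and has a Minty solution in $C_0$.*

*Proof* *Size and Lipschitz constant.* We have $|z|\le\kappa\Lambda\rho$ and $\|E(s,z)\|\le6\min\{|z|,\sqrt{|z|}\}$. So $\|T\|\lesssim\sqrt\Lambda$ and $\|V\|\lesssim\Lambda$. The local Lipschitz constants of $z$, $V$ and $g$ are $O(\Lambda)$, $O(K^4\Lambda)$ and $O(K^{13})$, respectively. The closure of $\{g>0\}$ lies in $U$. Hence $A_0$ is Lipschitz on $H$ with constant $O(K^{13}\Lambda)$.

*Quasimonotonicity.* Since $g\ge0$, it suffices to exclude pairs $x,x'\in U$ with

$$\langle V(x),\Delta x\rangle>0>\langle V(x'),\Delta x\rangle.\tag{4.3}$$

This condition is symmetric in the two points, so we may assume $\sigma\ge0$. Put $\eta=\|\Delta h\|\le2\rho$.

We first estimate $\Delta z$. Expanding gives

$$\langle Fx,\Delta x\rangle=\psi(\sigma)+\Delta z-\langle F\Delta\gamma,h'\rangle+\langle Fh,\Delta x\rangle=\psi(\sigma)+\Delta z+O(\rho(d+\eta)).$$

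Also $\langle Fx',\Delta x\rangle=\langle Fx,\Delta x\rangle+\|\Delta x\|^2$ and $\|T-K^4E\|\lesssim K^{-1}$. Using the signs in Lemma 4.1(iv), the two inequalities in (4.3) yield, respectively,

$$\Delta z\le-\psi(\sigma)+O\big(K^{-1}d+K^4\sqrt{1+Z}\,\eta\big),\tag{4.4}$$

$$\Delta z\ge-\psi(\sigma)-\|\Delta x\|^2-O\big(K^{-1}d+K^4\sqrt{1+Z}\,\eta\big).$$

Therefore $|\Delta z|\lesssim d+d^2+K^4\sqrt{1+Z}\,\eta$. If $d^2$ is the largest of these three terms, use $D^2\le2|\Delta z|$. Otherwise divide by $\sqrt{1+Z}$. In both cases $D\lesssim d+K^4\eta$. By (4.1) and Lemma 4.1(iii),

$$|\Delta\chi|+\|\Delta E\|\lesssim d+K^4\eta.\tag{4.5}$$

Put $P=-K\,\Delta\chi\,\langle\dot\gamma(s),\Delta x\rangle$. By (4.5), $|P|\lesssim Kd^2+K^9\eta^2$. We also have $\|\Delta\dot\gamma\|+\|\Delta e\|\lesssim d$. By (4.2), (4.5) and Lemma 4.1(iv), the three terms of $T$ satisfy

$$\begin{aligned}-K\langle\Delta(\chi\dot\gamma),\Delta x\rangle&\ge P-O\big(K^{-1}d(d+\eta)\big),\\K^4\langle\Delta E,\Delta x\rangle&\ge K^4Q^{-1}\min\{1,Z\bar\sigma^{-\alpha}\}d^2-O\big(K^4(d+K^4\eta)\eta\big),\\K^{12}\langle\Delta w,\Delta x\rangle&\ge K^{12}\eta^2-O\big(K^{-1}d(d+\eta)\big).\end{aligned}$$

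Adding these and subtracting $\|\Delta x\|^2$, we obtain

$$\langle\Delta V,\Delta x\rangle\ge P+K^4Q^{-1}\min\{1,Z\bar\sigma^{-\alpha}\}d^2+K^{12}\eta^2-O(d^2+K^8\eta^2).\tag{4.6}$$

We show that the right side is nonnegative, which contradicts (4.3).

*Case 1:* $\eta\ge K^{-5}d$. Both $P$ and the error term are $O(K^{11}\eta^2)$. The term $K^{12}\eta^2$ dominates them.

*Case 2:* $\eta<K^{-5}d$ and $Z\ge K^{-2}\bar\sigma^\alpha$. Both $P$ and the error term are $O(Kd^2)$. The second term of (4.6) is at least $K^2Q^{-1}d^2$ and dominates them.

*Case 3:* $\eta<K^{-5}d$ and $Z<K^{-2}\bar\sigma^\alpha$. The error in (4.4) is now $O(K^{-1}\bar\sigma^{\alpha/2}d)$. By Lemma 4.1(ii),

$$\frac{\bar\sigma^{\alpha/2}d}{2Q}\le-\Delta z\le2K^{-2}\bar\sigma^\alpha.$$

Since $d\,\bar\sigma^{-\alpha/2}=\min\{\sigma,1\}$, this forces $\sigma\le4QK^{-2}<1$. Hence $d=\sigma$, $Z<K^{-2}$ and $\Delta\chi=\Delta z\le-\sigma/(2Q)$. Moreover,

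$$\langle\dot\gamma(s),\Delta x\rangle\ge Q^{-2}\sigma-Q^2\sigma^2-Q\eta\ge\frac{\sigma}{2Q^2}.$$

So $P\ge Kd^2/(4Q^3)$. This dominates the error term in (4.6), which is $O(d^2)$.

*A Minty solution.* The point $x'=\gamma(3n+1)$ lies in $C_0$ by Lemma 4.1(ii). Suppose that $\langle A_0(x),x'-x\rangle>0$ for some $x$. Then $\sigma\ge n$ and (4.4) holds. Here $\Lambda^2\lesssim\psi(\sigma)$, while all other terms of (4.4) are $O(\Lambda)$. This is impossible. □

**Lemma 4.3** *Let $W=F+A_0$. If $x\in C_0$ and $\langle W(x),x-y\rangle\le\Lambda^{-3}/\kappa$ for all $y\in C_0$, then $\|x-\gamma(J)\|\le2Q$.*

*Proof* Put $b=\langle Fq,x-q\rangle\ge0$, so that $\langle Fx,x-q\rangle=b+\|x-q\|^2$. Note that $A_0(q)=-2Fq$.

*Case 1:* $b<\Lambda^{-3/2}$. Let $\hat x=x-\Lambda^{-3/2}Fq/\|Fq\|^2$. Then $\langle A_0(q),\hat x-q\rangle>0$, and quasimonotonicity gives $\langle A_0(\hat x),\hat x-q\rangle\ge0$. Since $\|x-\hat x\|\le\Lambda^{-5/2}$, Lemma 4.2 yields

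$$\langle A_0(x),x-q\rangle\ge-O(K^{14}\Lambda^{-1/2})\ge-O(K^{-36}).$$

Testing with $y=q$ shows that $\|x-q\|\lesssim K^{-18}$. Hence $\|W(x)+Fq\|\lesssim K^{-4}\Lambda$. The point $y=x+Fq/\|Fq\|$ lies in $C_0$ and gives $\langle W(x),x-y\rangle\ge1$. So this case cannot occur.

*Case 2:* $b\ge\Lambda^{-3/2}$. Testing with $y=q$ shows that $A_0(x)\ne0$, so $x\in U$. The ball $B(x,\Lambda^{-5/2}/\kappa)$ then lies in $C_0$, and consequently

$$\|(1-g)Fx+gT(x)\|=\|W(x)\|\le\Lambda^{-1/2}.\tag{4.7}$$

Since $\|Fx\|\ge\Lambda/2$ and $\|T\|\lesssim\sqrt\Lambda$, we get $|1-g|\lesssim\Lambda^{-1/2}$.

Take the inner product of the vector in (4.7) with $\dot\gamma(s)$. This direction is orthogonal to $E$ and $w$, and $\langle Fx,\dot\gamma(s)\rangle=O(1)$ by Lemma 4.1(ii). Thus $|\chi(z)|\lesssim\Lambda^{-1/2}$, which implies $|z|\lesssim\Lambda^{-1/2}$.

Now $T=K^{12}w+O(K^4\Lambda^{-1/2})$ and $\langle Fx,w\rangle=z+\langle Fh,w\rangle=O(1)$. Taking the inner product with $w$ gives $\|w\|^2\lesssim K^{-8}\Lambda^{-1/2}$. So $g_1(\|w\|)=1$. As $g$ is close to 1, it follows that $s\in(-2,-1)\cup(J,J+1)$.

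If $s\in(-2,-1)$, then

$$b=-\psi(|s|)-\|\gamma(s)-q\|^2+z+O(\rho)<0,$$

a contradiction. Hence $s\in(J,J+1)$, and $\|x-\gamma(J)\|\le Q+\rho$. □

*Proof of Theorem 3.2* *Rescaling.* Put $c=K^{-116}$. For $t\le c$, take $n=\lceil(K^{-15}/t)^{p'}\rceil$. Lemma 4.1(i) gives $K^{100}\le\Lambda\le K^{-14}/t$. Define

$$C=\frac{C_0}{2\Lambda},\qquad A(x)=\frac t{2\Lambda}A_0(2\Lambda x).$$

By Lemma 4.2, Assumption 3.1 and assertion (i) hold.

Let $x$ be an $\varepsilon$-solution with $\varepsilon\le t^6$. The gap of $W$ on $C_0$ at $2\Lambda x$ is at most $4\Lambda^2t^5\le\Lambda^{-3}/\kappa$. By Lemma 4.3, any successful output, multiplied by $2\Lambda$, lies within $2Q+2\Lambda c\le\Lambda/K$ of $\gamma(J)$. Since $\Lambda\lesssim\|\gamma(2n)-\gamma(n)\|$, no output succeeds for both $J=n$ and $J=2n$.

*Hiding the tube.* We use the classical device of revealing one hidden direction per query [19]. Fix $2n+1$ disjoint sets, each consisting of $M$ vectors from an orthonormal family in $H_2$. Choose $e_j$ uniformly from the $j$th set, independently for different $j$.

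Say that $x$ *hits* $j$ if $\|x\|\le2\Lambda$ and $\langle x,e_j\rangle\ge\rho/8$. By Bessel's inequality, a point chosen independently of $e_j$ hits $j$ with probability at most $(16\Lambda/\rho)^2/M$.

For $1\le i\le n$, let $A^{(i)}(x)=A_0(x)$ if $x\in U$ and $s(x)\le i$, and let $A^{(i)}(x)=0$ otherwise. This mapping depends only on $e_1,\dots,e_i$, and not on $J$.

Suppose that $A^{(i)}(x)\ne A_0(x)$. Then $s(x)>i$ and $\|w\|<\rho/8$. An integer $j$ nearest to $s(x)$ satisfies $i\le j\le2n+1$ and $\langle e(s),e_j\rangle\ge\frac12$. So $x$ hits $j$.

Now run an algorithm that makes at most $n$ evaluations, and answer its $i$th query using $A^{(i)}$. In this run the $i$th query is independent of every $e_j$ with $j\ge i$. For $M$ large, with probability at least $9/10$ there is no $i$ for which the $i$th query hits an index $j\ge i$.

On this event the run coincides with the true runs for both values of $J$, and at least one of them fails. The average probability of success over the family is therefore at most $11/20<2/3$. Since $n\ge(c/t)^{p'}$, assertion (ii) follows.

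Finally, $c$ is a fixed power of $1/Q$ and may be decreased. The last assertion of the theorem thus follows from that of Lemma 4.1. □

## 5 Conclusions

For a bounded feasible set in infinite dimension and a Lipschitz quasimonotone lower level, the regularized problem (1.2) at accuracy $t^k$, $k\ge6$, has complexity exponent between $p$ and $p+3$. Here $p=\pi/\arcsin(\beta/L_2)$ and $L_2>\beta$. The cost is therefore polynomial in $1/t$ for each fixed upper level, but no single polynomial serves for all upper levels.

The results have three limits. They concern the regularized problem and give no rate of convergence to a solution of (1.1). The exact exponent within $[p,p+3]$ is not determined. Finally, the operators of Example 4.1 vanish outside a tube and are not pseudomonotone, so no lower bound is claimed for the pseudomonotone subclass.
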